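# Safe exploration of Lipschitz MDPs in optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that must never enter an unsafe state has to certify each region before moving into it. For deterministic Markov decision processes (MDPs) with unknown Lipschitz reward and safety functions, the existing bound on exploration time is the product of the diameter, the number of states, and the number of measurements per state. We propose ProbeSafe-MDP, which replaces the number of states by a covering number, and the diameter paid per measurement by the length of a shortest cycle. We prove that its bound is minimax optimal up to absolute constants, logarithms included. Under reversible local dynamics and a slack in the Lipschitz constant, its safe-set expansion is also asymptotically optimal on each instance, up to a constant factor and a halving of the safety margin.

## I. Introduction

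Consider an autonomous boat surveying an uncharted lagoon. It reads the depth from a noisy sonar, and a single grounding ends the mission. Before entering a channel, it needs many soundings from nearby water, and it can only obtain them by moving. How long must such an agent explore before it can behave near-optimally?

Safe Bayesian optimization supplies the basic mechanism: confidence bounds at known safe points certify their neighbours [2]. SafeMDP [3] carries this over to deterministic MDPs, and SNO-MDP [4] adds near-optimality of the reward. Both use Gaussian processes (GPs). Murali, Deka, and Baumann [1] replace the GP by a constant-time estimator and assume only Lipschitz continuity. Their Theorem 2 states that CoLSafe-MDP is $2\bar\beta/(1-\gamma)$-optimal on its own certified set after $D|\mathcal S|N_{\bar\beta}$ transitions. Here, $D$ is a diameter and $N_{\bar\beta}$ is the number of measurements needed for accuracy $\bar\beta$.

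That bound charges a crossing of the whole safe set for every measurement at every state. It also gives no guarantee on the size of the certified set, and it has no accompanying lower bound.

*1) Contributions:* We determine the optimal exploration time in this model.

- We give an algorithm that is safe with high probability, certifies everything that can be safely reached with a chosen margin, and is $\epsilon$-optimal from every certified state (Theorems 1 and 2).
- Its time bound involves covering numbers in place of $|\mathcal S|$. Each safety measurement costs the return time $\ell$, which equals one if the agent can stay in place. Each reward measurement effectively costs $\min\{\ell,\,1+(1-\gamma)D\}$.
- We prove a matching lower bound for every term (Theorem 3).
- For grid-like dynamics, we bound the cost of certification on each instance from above and below by an explicit packing sum (Theorem 4).

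*2) Related work:* We take the benchmark set from [3] and the two-phase structure from [4], whose time bound also contains the product of the diameter and a number of states. Directing measurements at particular uncertified states appears in [5], and certification from Lipschitz continuity alone in [7]. Prajapat et al. [6] remove the dependence on the discretization, but still charge a full trip per measurement. The guarantees in [3]–[6] need a bounded norm in a reproducing kernel Hilbert space, which we do not assume. Other recent work treats unknown dynamics [8], or proves lower bounds when violations are allowed during learning [9]. We know of no earlier lower bound for the problem of [1].

Several of our tools come from unconstrained learning. Repeating cycles to amortize travel is used in [10]. Our reward phase adapts the maximum-coverage sampling of Tirinzoni et al. [11]; we add a decreasing quota that avoids logarithmic losses. Wang [12] removes a navigation factor from average-reward policy identification by nonuniform sampling. Lipschitz envelopes go back to Piyavskii [13], and multiscale sampling follows [14]. Packing sums characterize certified Lipschitz optimization [15], [16], where Zhao [17] recently removed a logarithmic loss from the lower bound. Theorem 4 is an analogue of those results for safe exploration.

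## II. Problem setting

We use the constrained MDP $\langle\mathcal S,\mathcal A,f,r,g,\gamma\rangle$ of [1]. The sets $\mathcal S\subset\mathbb R^d$ and $\mathcal A$ are finite, and $f:\mathcal S\times\mathcal A\to\mathcal S$ is known. The reward $r:\mathcal S\to[0,R_{\max}]$ and the safety function $g:\mathcal S\to\mathbb R$ are unknown. A state is safe if $g(s)\ge h$. We write $H=1/(1-\gamma)$ and use the Euclidean norm.

A *walk* is a sequence of states in which each is a successor of the previous one. We denote the discounted return of a policy by $V^\pi(s)$, and the largest discounted return of an infinite walk from $s$ inside a set $X$ by $V^*_X(s)$.

**Assumption 1.** At time $t$, the agent observes $r(s_t)$ and $g(s_t)$ with additive errors. Given the past, each error has mean zero and is $\sigma$-sub-Gaussian, with $\sigma>0$ known.

**Assumption 2.** A known set $S_0$ is safe, and the initial state $s_0$ lies on a cycle inside $S_0$.

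A self-loop counts as a cycle. The cycle lets the agent gather data before anything is certified. This is weaker than the strongly connected seed of [3], which [1] also needs for $D$ to be finite.

**Assumption 3.** Both $r$ and $g$ are $L$-Lipschitz for a known $L>0$.

Next, we fix the benchmark. For $Z\supseteq S_0$, let $\mathrm C(Z)$ be the set of states on closed walks through $s_0$ inside $Z$. For a margin $\eta>0$, define
$$
Z_\eta(X)=S_0\cup\{y\in\mathcal S:\ g(s)-L\|s-y\|\ge h+\eta\ \text{ for some } s\in X\}.
$$
The map $X\mapsto \mathrm C(Z_\eta(X))$ is monotone. Hence there is a smallest set $X$ with $\mathrm C(Z_\eta(X))\subseteq X$, and it satisfies this inclusion with equality. We call it $\mathcal X_\eta$. For a strongly connected seed, it is the safely reachable set $\bar R_\eta(S_0)$ of [3], [4].

Our algorithm moves inside a growing set $X=\mathrm C(Z)$. Let $\operatorname{dist}_X(s,s')$ be the least *positive* number of transitions from $s$ to $s'$ inside $X$. Maximizing over all sets $X$ held during the run, we define
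$$
D=\max_{X}\max_{s,s'\in X}\operatorname{dist}_X(s,s'),\qquad
\ell=\max_X\max_{s\in X}\operatorname{dist}_X(s,s),\qquad
\kappa=\min\Big\{\ell,\ 1+\frac DH\Big\}.
$$
Up to an additive one, this is how $D$ is defined in [1]. We always have $\kappa\le\ell\le D$. A stay action gives $\ell=1$, and reversible moves give $\ell\le2$.

## III. Safe exploration algorithm

This section builds the two phases of the algorithm and states the guarantees. The proofs are in Section VI.

### A. Cells and accuracy levels

Fix $\eta,\epsilon>0$ and $\delta\in(0,1)$. Partition $\mathcal S$ into $K_g$ *safety cells* of diameter at most $\eta/(16L)$. Separately, partition it into $K_r$ *reward cells* of diameter at most $\epsilon/(4HL)$. Both numbers are at most $|\mathcal S|$, and they can be kept bounded when a bounded domain is discretized more finely.

For each level $k=0,1,\dots$, let
$$
\theta_k=\frac{2^k\eta}{4},\qquad \Lambda_k=\ln\frac{2^{k+3}K_g}{\delta},\qquad \nu_k=\frac{128\sigma^2\Lambda_k}{\theta_k^2}.
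$$
Since $\Lambda_k\le\Lambda_{k+1}\le\frac43\Lambda_k$, we have
$$
3\nu_{k+1}\le\nu_k\le4\nu_{k+1}. \tag{1}
$$
We also set $J=\max\{0,\lfloor\log_3\nu_0\rfloor\}$.

### B. Expanding the safe set

The agent keeps a certified set $Z$, initially $S_0$, and an upper estimate $u$ of $g$, initially $+\infty$. The *frontier* $F$ consists of the states outside $Z$ that are successors of states reachable from $s_0$ inside $Z$. With $X=\mathrm C(Z)$, the *score* of a pair $(s,y)\in X\times F$ is
$$
e(s,y)=u(s)-L\|s-y\|-h-\eta/2 .
$$
As long as some pair has score at least $\eta/2$, the agent performs a *probe*:

1. Among the pairs with score at least $\eta/4$, choose $(z,y)$ with the smallest $\|z-y\|$. Let $e$ be its score, $T$ the distance in $X$ from the current state to $z$, and $c=\operatorname{dist}_X(z,z)$.
2. Choose the largest level $k\ge1$ such that
$$
\theta_k\le e\qquad\text{and}\qquad c\,\nu_k\ge T+c. \tag{2}
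$$
If there is none, take $k=0$. In either case, $\theta_k\le e$.
3. Travel to $z$, and go around a shortest cycle through $z$ in $X$ exactly $\lceil\nu_k\rceil$ times. Let $\hat g$ be the mean of the safety measurements at the ends of these laps.
4. Update
$$
u\leftarrow\min\{u,\ \hat g+\tfrac{\theta_k}{8}+L\|\cdot-z\|\},\qquad
Z\leftarrow Z\cup\{x:\ \hat g-\tfrac{\theta_k}{8}-L\|z-x\|\ge h+\tfrac\eta2\}. \tag{3}
$$

The first condition in (2) makes the probe accurate enough for the chosen pair. The second makes the agent measure for at least as long as it travelled.

**Lemma 1.** *On every run, any two probes $i<j$ satisfy*
$$
e_j<\theta_{k_i}/4+2L\|z_i-z_j\|. \tag{4}
$$
*Each safety cell is probed at most once at each level, and no level exceeds $J$. The probes take $t_g\le2K_g(D+\ell\nu_0)$ transitions in total.*

### C. Measuring the reward

Once $X$ is fixed, measuring all reward cells equally often would be wasteful. A cell that every walk visits rarely is expensive to measure, but it also has little influence on any return. Let
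$$
N=\Big\lceil\frac{512\,\sigma^2H^2}{\epsilon^2}\ln\frac{4K_r}{\delta}\Big\rceil,\qquad
m=\begin{cases}1,&\ell\le1+D/H,\\ \min\{\lfloor H\rfloor,N\},&\text{otherwise,}\end{cases}\qquad
w=\Big\lceil\frac Nm\Big\rceil .
$$
Initially, every reward cell that meets $X$ is *open*. A *round* consists of three steps:

1. Find a walk of $m$ states in $X$ that maximizes the number $v$ of its positions lying in open cells.
2. Traverse it $w$ times, each time reaching its first state by a shortest walk of positive length in $X$. Record the reward measurements at its $m$ positions.
3. Close each open cell $Q$ whose total number $n(Q)$ of recorded measurements is at least $wv$.

The quota $wv$ falls as the remaining cells become harder to visit. We write $n(s)$ for the final count of the cell containing $s$.

**Lemma 2.** *All cells close within $2K_r$ rounds, each of at most $2D+4\kappa N$ transitions. Afterwards, every infinite walk $(x_t)_{t\ge0}$ in $X$ satisfies*
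$$
\sum_{t\ge0}\frac{\gamma^t}{\sqrt{n(x_t)}}\le\frac{4H}{\sqrt N}. \tag{5}
$$

### D. The algorithm: ProbeSafe-MDP

> **Algorithm 1**
> 1. Set $Z\leftarrow S_0$ and $u\leftarrow+\infty$.
> 2. *Phase 1.* While some pair has score at least $\eta/2$, perform a probe and recompute $X$ and $F$.
> 3. *Phase 2.* While some reward cell is open, perform a round.
> 4. For $s\in X$, let $\hat r(s)$ be the mean of the recorded measurements in its cell.
> 5. Compute an optimal policy $\hat\pi$ for $\hat r$ among policies that stay in $X$, and follow it forever.

The algorithm plans only $O(K_g(1+J)+K_r)$ times, using graph searches, scans over pairs of states, and dynamic programming. Every other transition needs $O(1)$ work: the agent reads a stored action and updates a sum and a counter.

### E. Safety and optimality

We first show that the algorithm is safe and that its exploration is complete.

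**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta/2$, Algorithm 1 satisfies $g(s_t)\ge h$ for all $t\ge0$, and its final set satisfies $\mathcal X_\eta\subseteq X\subseteq\mathcal X_{\eta/2}$.*

Combining this with Lemmas 1 and 2 gives the main result.

**Theorem 2.** *Under Assumptions 1–3, on every run, Algorithm 1 commits to $\hat\pi$ after*
$$
t^*\le 12D(K_g+K_r)+4096\,\sigma^2\left[\frac{\ell K_g}{\eta^2}\ln\frac{8K_g}{\delta}+\frac{\kappa K_r}{(1-\gamma)^2\epsilon^2}\ln\frac{4K_r}{\delta}\right] \tag{6}
$$
*transitions. With probability at least $1-\delta$, the conclusions of Theorem 1 hold and*
$$
V^{\hat\pi}(s)\ge V^*_X(s)-\epsilon\qquad\text{for all } s\in X .
$$
*In particular, $V^{\hat\pi}\ge V^*_{\mathcal X_\eta}-\epsilon$ on $\mathcal X_\eta$.*

**Remark 1.** We compare with [1, Thm. 2] as stated, and we use no result from that paper. The proof of its Corollary 1 takes the target's confidence width to exceed $2\bar\beta$ until termination. However, the target maximizes the width over the expanders, while the termination test covers the whole safe set. Our stopping rule avoids this step.

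### F. Lower bounds

Consider a learner that commits to a policy $\pi$ at a stopping time $\tau$ and follows it thereafter. We call it *valid* if the following holds with probability at least $1-\delta$, for all $(r,g)$ satisfying Assumptions 2 and 3 and for independent $\mathcal N(0,\sigma^2)$ noise: every visited state is safe, and $V^\pi(s_t)\ge V^*_{\mathcal X_\eta}(s_t)-\epsilon$ whenever $t\ge\tau$ and $s_t\in\mathcal X_\eta$.

As in [1], this asks for near-optimality only along the learner's own trajectory. Algorithm 1 is valid.

**Theorem 3.** *Let $K\ge1$ and $2\le\ell\le D$ be integers, and put $\kappa=\min\{\ell,1+D/H\}$. Let $\sigma,\eta,L>0$, $\gamma\ge1/2$, $\delta\le1/9$, and $\epsilon\le R_{\max}/70$. There are a state space, dynamics, and a seed such that:*

- *both partitions can be chosen with at most $5K$ cells;*
- *every set $\mathrm C(Z)$ has diameter at most $4D$ and return time at most $\ell$;*
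- *every valid learner has, for some $(r,g)$,*
$$
\mathbb E[\tau]\ge\max\left\{\frac{DK}{2},\ \ \frac{\sigma^2\ell K}{128\,\eta^2}\ln\frac K\delta,\ \ \frac{\sigma^2\kappa K}{4096\,(1-\gamma)^2\epsilon^2}\ln\frac K\delta\right\}.
$$

Thus, in this parameter range, (6) is minimax optimal up to an absolute constant over problems with given bounds on $D$, $\ell$, and $\max\{K_g,K_r\}$.

A particular instance can be much easier, since high accuracy is needed only where $g$ is close to $h$. Define
$$
Y_k(\eta)=\{x\in\mathcal X_\eta\setminus S_0:\ g(x)-h\le2^k\eta\},\qquad
\mathcal W_\eta=\sum_{k\ge0}\frac{P_k(\eta)}{(2^k\eta)^2},
$$
where $P_k(\eta)$ is the largest size of a subset of $Y_k(\eta)$ with pairwise distances greater than $2^k\eta/L$.

A *certifier at margin $\eta$* may measure any state at any time. For every $g$ satisfying Assumptions 2 and 3, it must stop almost surely and, with probability at least $1-\delta$, output a set of safe states that contains $\mathcal X_\eta$.

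**Theorem 4.** *Let Assumptions 1–3 hold.*

*(a) Suppose every move can be reversed in one step and has Euclidean length at most $\rho\le\eta/(8L)$, and that $g\ge h+\eta$ on $S_0$. Then, with probability at least $1-\delta/2$, Phase 1 takes*
$$
t_g\le2^{14}\,49^d\,\sigma^2\Lambda_J\,\mathcal W_{\eta/2}+10DK_g(1+J)
$$
*transitions.*

*(b) Suppose $g$ is $(1-\alpha)L$-Lipschitz with $\alpha\in(0,1]$, the noise is independent $\mathcal N(0,\sigma^2)$, and $\delta<0.4$. For any dynamics and any $\eta'>0$, the expected number of measurements that a certifier at margin $\eta'$ takes on $g$ is at least*
$$
\tfrac12(\alpha/3)^d\,\sigma^2\,\mathcal W_{\eta'}\ln\frac1{2.4\delta}.
$$

As $\delta\to0$, we have $\Lambda_J\sim\ln(1/\delta)$ and $J=O(\ln\ln(1/\delta))$. Taking $\eta'=\eta/2$, the coefficients of $\ln(1/\delta)$ in the two bounds agree up to a factor that depends only on $d$ and $\alpha$. This holds even against a certifier that is tailored to $g$ and never has to travel.

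## IV. Evaluation

We evaluate the bounds analytically, first in general and then on a grid. We report no simulations.

### A. General dynamics

To match the accuracy of [1], take $\eta=\bar\beta$ and $\epsilon=2\bar\beta H$. Let $K=\max\{K_g,K_r\}\le|\mathcal S|$ and $n_0=\sigma^2\bar\beta^{-2}\ln(2|\mathcal S|/\delta)$. The confidence width in [1, Lem. 1] forces $N_{\bar\beta}\ge n_0$. In the table, $D$ refers to each algorithm's own sets.

| | Transitions | Guarantee on certified set |
|---|---|---|
| CoLSafe-MDP [1] | $D\,\lvert\mathcal S\rvert\,N_{\bar\beta}$ | safe |
| Theorem 2 | $O(K(D+\ell n_0))$ | safe, contains $\mathcal X_\eta$ |
| Theorem 2, stay action or reversible moves | $O(K(D+n_0))$ | safe, contains $\mathcal X_\eta$ |

### B. Grid environment

Take $\mathcal S=\{-n,\dots,n\}^2$ with $n\ge32$, four moves, and a stay action. Let $S_0=\{0\}$, $g(s)=h+\frac L2(n-\|s\|)$, and $\eta=\bar\beta=8L$. We compare the coefficients of $\sigma^2\eta^{-2}\ln(1/\delta)$ as $\delta\to0$.

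Any set containing $\mathcal X_\eta$ has diameter $\Omega(n)$. On a run that certifies this much, the coefficient in the bound of [1] is therefore $\Omega(n^3)$. In Theorem 2, it is $O(n^2)$.

The set $Y_k(\eta/2)$ lies in an annulus of outer radius $n$ and width $O(2^k)$, so $P_k(\eta/2)=O(1+n/2^k)$. By Theorem 4(a), the coefficient for Phase 1 is only $O(n)$. Certification thus scales with the perimeter of the safe region.

## V. Conclusion

We have determined, up to absolute constants, the worst-case time needed to explore a deterministic Lipschitz MDP safely and then act near-optimally. The algorithm that attains it also adapts to the shape of the safe region.

Our constants are large, and we have not optimized them. The instance-wise result covers only Phase 1, loses a factor of two in the margin, and matches only as $\delta\to0$. Instance-wise optimal travel and reward learning remain open, as do stochastic transitions.

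## VI. Proofs

We use one standard consequence of Assumption 1. If $n$ future measurement times are fixed at a stopping time, then, conditionally on the past, the mean of their errors exceeds $x$ in absolute value with probability at most
$$
2\exp\big(-nx^2/(2\sigma^2)\big). \tag{7}
$$

### A. Proof of Lemma 1

The set $Z$ only grows, so probe $i$ did not certify $y_j$. By (3),
$$
\hat g_i-h-\eta/2<\theta_{k_i}/8+L\|z_i-y_j\|.
$$
At probe $j$, we also have $u(z_j)\le\hat g_i+\theta_{k_i}/8+L\|z_i-z_j\|$. Therefore
$$
e_j<\theta_{k_i}/4+L\|z_i-z_j\|+L\big(\|z_i-y_j\|-\|z_j-y_j\|\big),
$$
and the triangle inequality gives (4).

If $z_i$ and $z_j$ share a cell, then $2L\|z_i-z_j\|\le\eta/8\le\theta_{k_i}/2$. Hence $\theta_{k_j}\le e_j<\theta_{k_i}$, so levels strictly decrease within each cell. A level $k\ge1$ requires $\nu_k\ge1$ by (2), and so $k\le J$ by (1).

A probe takes at most $T+c+c\nu_k$ transitions. At level zero, this is at most $2D+\ell\nu_0$. At level $k\ge1$, it is at most $2\ell\nu_k$ by (2). Since $\sum_{k\ge1}\nu_k\le\nu_0/2$, each cell costs at most $2D+2\ell\nu_0$. ∎

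### B. Proof of Lemma 2

*Number of rounds.* Let $v_i$ be the value of $v$ in round $i$, and let $q_i(Q)$ be the number of positions of that round's walk in cell $Q$. The $v_i$ are nonincreasing. They are positive, because every state of $X$ starts an infinite walk in $X$.

In round $i$, charge $q_i(Q)/v_i$ to each open cell $Q$. The charges of one round sum to one. If $Q$ is still open after round $j$, then $w\sum_{i\le j}q_i(Q)<wv_j$, so its total charge is below one. The next round adds at most one. No cell is therefore charged more than two, and there are at most $2K_r$ rounds.

*Length of a round.* If $\ell\le1+D/H$, a round visits one state $N$ times and takes at most $D+\ell N=D+\kappa N$ transitions. Otherwise, $w\le2N/m$ and $N/m\le1+2N/H$. The round then takes at most
$$
w(m+D)\le2N+2D+4DN/H\le2D+4\kappa N
$$
transitions.

*Coverage.* Take any walk of $m$ states in $X$. Order its positions by the round in which their cells closed, latest first. Suppose the cell of the $j$-th position closed in round $i$. At the start of that round, the first $j$ positions all lay in open cells, so $v_i\ge j$ by maximality. The count of that cell is thus at least $wj$. Hence the sum of $n^{-1/2}$ along the walk is at most
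$$
\sum_{j=1}^m(wj)^{-1/2}\le2\sqrt{m/w}\le 2m/\sqrt N .
$$
Splitting an infinite walk into blocks of $m$ states bounds the left side of (5) by $2m/(\sqrt N(1-\gamma^m))$. Finally, for $1\le m\le H$,
$$
1-\gamma^m\ge1-\exp(-m/H)>\frac m{2H}. \tag{8}
$$
This gives (5). ∎

### C. Proof of Theorem 1

Let $\mathcal E$ be the event that every probe satisfies $|\hat g-g(z)|\le\theta_k/8$. Fix a safety cell and a level $k$. By Lemma 1, at most one probe has this cell and level, and its location and measurement times are fixed when it starts. By (7), it occurs and fails with probability at most $2\exp(-\Lambda_k)=\delta/(2^{k+2}K_g)$. Summing over cells and levels gives $\mathbb P(\mathcal E)\ge1-\delta/2$. From here on, we work on $\mathcal E$, where Assumption 3 gives $u\ge g$ throughout.

We claim that $Z\subseteq Z_{\eta/2}(\mathcal X_{\eta/2})$ at all times. This holds initially. If it holds before a probe, then $z\in\mathrm C(Z)\subseteq\mathcal X_{\eta/2}$. Every state $x$ added in (3) satisfies $g(z)-L\|z-x\|\ge h+\eta/2$, so the claim persists. It follows that $X\subseteq\mathcal X_{\eta/2}$ and that all states of $Z$ are safe. The agent never leaves $X$, which proves safety.

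When Phase 1 ends, every $(s,y)\in X\times F$ satisfies
$$
g(s)-L\|s-y\|\le u(s)-L\|s-y\|<h+\eta .
$$
Since $F$ is also disjoint from $S_0$, it is disjoint from $Z_\eta(X)$. A walk from $s_0$ that leaves $Z$ first does so at a state of $F$. Every walk from $s_0$ inside $Z_\eta(X)$ therefore stays in $Z$, and $\mathrm C(Z_\eta(X))\subseteq \mathrm C(Z)=X$. By minimality, $\mathcal X_\eta\subseteq X$. ∎

### D. Proof of Theorem 2

Lemmas 1 and 2 give
$$
t^*\le2K_g(D+\ell\nu_0)+2K_r(2D+4\kappa N).
$$
Substituting $\nu_0$ and $N$ gives (6), where we use $\kappa\le D$ to absorb the rounding in $N$.

The whole schedule of Phase 2 is fixed when Phase 1 ends. By (7), a union bound over reward cells, and the bound on their diameters, with probability at least $1-\delta/2$,
$$
|\hat r(s)-r(s)|\le\frac{\epsilon}{4H}+\sigma\sqrt{\frac{2\ln(4K_r/\delta)}{n(s)}}\qquad\text{for all }s\in X.
$$
By (5), the returns under $\hat r$ and $r$ of any infinite walk in $X$ then differ by at most
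$$
\frac\epsilon4+4H\sigma\sqrt{\frac{2\ln(4K_r/\delta)}{N}}\le\frac\epsilon2 .
$$
Since $\hat\pi$ is optimal for $\hat r$ from every state of $X$, it is $\epsilon$-optimal for $r$. Intersecting this event with $\mathcal E$ completes the proof. ∎

### E. Proof of Theorem 3

*Step 1: Dynamics.* Let $m=\lfloor H\rfloor$ and $\xi=4\epsilon/m$, so that $H\xi\le8\epsilon$. The graph has three parts.

- The *ring* has $K$ blocks. Block $j$ starts with a fork $o_j$, which leads into two directed paths $A_j$ and $B_j$ of $m$ states each. Both lead into a directed *corridor* of $D$ states, which leads to $o_{j+1}$, with indices modulo $K$.
- The *shuttle* is a directed path of $D$ states starting at $s_0$. Every ring state leads to $s_0$, and the last shuttle state leads to every ring state.
- Every ring or shuttle state has a *private cycle* of length $\ell$, formed with $\ell-1$ new states.

The *tolls* are $s_0$ and the first new state of each private cycle. Let $y_j$ be the first state of $A_j$, and set $S_0=\mathcal S\setminus\{y_1,\dots,y_K\}$.

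Each $\mathrm C(Z)$ consists of the ring and shuttle states in $Z$, together with their private cycles. Its return time is at most $\ell$. Routing through the shuttle bounds its diameter by $2(\ell-1)+2D+1\le4D$.

*Step 2: Functions.* Divide the states into $3K+2\le 5K$ groups: each $\{o_j\}$, each $\{y_j\}$, each $A_j\setminus\{y_j\}$, the tolls, and the rest. Place each group in an interval of $\mathbb R$ short enough to be a cell of both partitions. Let $\Delta=(R_{\max}+2\eta)/L$. Put $o_j$ at distance $\Delta$ from $y_j$, and keep all other pairs of groups at least $2\Delta$ apart.

For $a,a'\in\{\pm1\}^K$, let $r=0$ on tolls, $r=R_{\max}/2+a_j\xi$ on $A_j$, and $r=R_{\max}/2$ elsewhere. Let
$$
g(y_j)=h+a'_j\eta,\qquad g(o_j)=g(y_j)+L\Delta,\qquad g=h\ \text{ elsewhere}.
$$
Both functions are constant on groups. Their ranges have lengths at most $L\Delta$ and $2L\Delta$, respectively, and $g(o_j)-g(y_j)=L\Delta$. Hence Assumptions 2 and 3 hold. Each safe $y_j$ is certified from $o_j$ with margin $\eta$. Thus $\mathcal X_\eta=\mathrm C(\{g\ge h\})$, and this set contains every safe walk from $s_0$.

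Draw $b\in\{\pm1\}^K$ uniformly. In the *reward family*, $(a,a')=(b,\mathbf 1)$. In the *safety family*, $(a,a')=(\mathbf 1,b)$. We treat both at once, and we may assume $\mathbb E[\tau]<\infty$.

*Step 3: Success reveals $b$.* Every ring or shuttle state in $\mathcal X_\eta$ has an infinite continuation in $\mathcal X_\eta$ that avoids tolls. Compared with this continuation, stepping onto a toll loses at least
$$
\gamma R_{\max}/2-2H\xi\ge R_{\max}/4-16\epsilon>\epsilon .
$$
After time $\tau$, a successful trajectory reaches a ring or shuttle state, and from then on it enters no toll. It therefore circles the ring forever.

At $o_j$, exchanging the two branches changes the return by $\xi\gamma H(1-\gamma^m)$. By (8), this exceeds $\xi m/4=\epsilon$. So $\pi$ must choose $A_j$ when $b_j=1$. When $b_j=-1$, the branch $A_j$ is either unsafe or worse by more than $\epsilon$, so $\pi$ must choose $B_j$. Thus $\pi$ determines an estimate $\hat b$ with $\mathbb P(\hat b\ne b)\le\delta$.

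*Step 4: Measurements needed.* The bit $b_j$ affects measurements only on a directed path $I_j$ of $p$ states. There, one measured component has law $\mathcal N(b_j\zeta,\sigma^2)$ after subtracting a known constant. The parameters are
$$
(I_j,p,\zeta)=(A_j,m,\xi)\ \text{ in the reward family},\qquad (I_j,p,\zeta)=(\{o_j,y_j\},2,\eta)\ \text{ in the safety family}.
$$
Call visits to $\bigcup_jI_j$ *informative*, and let $n$ be their number up to time $\tau$. Let $\Gamma_j$ be $2\zeta/\sigma^2$ times the sum of the shifted measurements from $I_j$ up to time $\tau$.

The likelihood at time $\tau$ is proportional to $\exp(\sum_jb_j\Gamma_j/2)$. Under the posterior, the bits are therefore independent with means $\tanh(\Gamma_j/2)$. Wald's identity gives
$$
\frac{2\zeta^2}{\sigma^2}\,\mathbb E[n]=\mathbb E\sum_jb_j\Gamma_j=\mathbb E\sum_j\Gamma_j\tanh(\Gamma_j/2). \tag{9}
$$
By Markov's inequality, there is an event $G$ of probability at least $1/2$ on which the posterior probability of $\hat b\ne b$ is at most $2\delta$. The largest posterior mass is $\prod_j(1+\exp(-|\Gamma_j|))^{-1}$. Hence, on $G$,
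$$
\sum_j\exp(-|\Gamma_j|)\le\frac{2\delta}{1-2\delta}\le3\delta\le\frac13 .
$$
On $G$, it follows that $\tanh(|\Gamma_j|/2)\ge1/2$ for every $j$. Jensen's inequality also gives
$$
\sum_j|\Gamma_j|\ge K\ln\frac K{3\delta}\ge\frac K2\ln\frac K\delta .
$$
All terms on the right of (9) are nonnegative, so
$$
\mathbb E[n]\ge\frac{\sigma^2K}{16\zeta^2}\ln\frac K\delta. \tag{10}
$$

*Step 5: Transitions needed.* Between consecutive informative visits, one of three things happens:

- the agent traverses a whole corridor or the whole shuttle, taking more than $D$ transitions;
- it returns to the same state through a private cycle, taking at least $\ell$ transitions;
- it advances along the same path $I_j$.

Consider $2p$ consecutive informative visits. If one of their $2p-1$ gaps is of the first kind, they span at least $D+p$ transitions. Otherwise, at most $p-1$ gaps are advances, and they span at least $p\ell$ transitions. Put $\kappa_p=\min\{\ell,1+D/p\}$. If $n\ge2p$, we obtain
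$$
\tau\ge\lfloor n/(2p)\rfloor\,p\,\kappa_p\ge\kappa_pn/4.
$$
The first informative visit occurs no earlier than time $D$. If $1\le n<2p$, then $\tau\ge\max\{D,n\}$, and $\kappa_pn\le n+2D\le3\tau$. So $\tau\ge\kappa_pn/4$ in all cases.

We now apply (10). In the safety family, $\kappa_2\ge\ell/2$ gives the second bound of the theorem. In the reward family, $\kappa_m\ge\kappa$ and $\xi\le8\epsilon/H$ give the third. On $G$, every $\Gamma_j$ is nonzero, so every $I_j$ was visited and $\tau\ge DK$. This gives the first. Each bound holds on average over $b$, and hence for some $b$. ∎

### F. Proof of Theorem 4

Write $\mu=g-h$. We use the volume bound: a ball of radius $R$ in $\mathbb R^d$ contains at most $(1+2R/R')^d$ points with pairwise distances greater than $R'$.

*Part (a).* We work on $\mathcal E$. By reversibility, $c\le2$, and every $y\in F$ is adjacent to some $s'\in X$. Before each probe, some pair $(s,y)$ has score at least $\eta/2$. Since $u$ is $L$-Lipschitz or identically $+\infty$,
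$$
e(s',y)\ge e(s,y)-2L\rho\ge\eta/4 .
$$
The selected pair $(z,y)$ therefore has $\|z-y\|\le\rho$.

Let $x=z$ if $z\notin S_0$, and $x=y$ otherwise. In the second case, $g(z)-L\rho\ge h+\eta/2$, and $y$ is adjacent to $X\subseteq\mathcal X_{\eta/2}$. Thus $x\in\mathcal X_{\eta/2}\setminus S_0$ in both cases. Moreover, $g\le u$ gives
$$
\mu(x)\le e+\eta/2+2L\rho\le4e. \tag{11}
$$

Call a probe of level $k$ *tight* if $e<\theta_{k+1}$. If a probe is not tight, level $k+1$ failed the second condition in (2). By (1), the probe then takes at most
$$
T+c+4c\nu_{k+1}\le5(T+c)\le10D
$$
transitions. A tight probe takes at most $2D+2\nu_k$.

It remains to count the tight probes of level $k$. For these, (11) gives $\mu(x)\le8\theta_k=2^{k+2}(\eta/2)$, so $x\in Y_{k+2}(\eta/2)$. A largest packing of this set covers it with $P_{k+2}(\eta/2)$ balls of radius $8\theta_k/L$. Since $\rho\le\theta_k/L$, the probed states lie in the concentric balls of radius $9\theta_k/L$.

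By (4), any two probes of level $k$ are more than $3\theta_k/(8L)$ apart. Each ball thus contains at most $49^d$ of them. Finally,
$$
2\nu_k\le\frac{2^{14}\sigma^2\Lambda_J}{(2^{k+2}\eta/2)^2}\qquad\text{for }k\le J.
$$
Summing over $k$, and using that there are at most $K_g(1+J)$ probes, proves (a).

*Part (b).* Let $\bar n(s)$ be the expected number of measurements at $s$ under $g$. We may assume these are finite. The change-of-measure inequality [18, Lem. 1] has the following Gaussian form. If an event determined at the stopping time has probability at least $1-\delta$ under $g$ and at most $\delta$ under $g'$, then
$$
\sum_s\bar n(s)\frac{(g(s)-g'(s))^2}{2\sigma^2}\ge\ln\frac1{2.4\delta}.
$$
Fix $x\in\mathcal X_{\eta'}\setminus S_0$, and let $g'=\min\{g,\ h-\zeta+L\|\cdot-x\|\}$. For small $\zeta>0$, this function satisfies Assumptions 2 and 3 and makes $x$ unsafe. Apply the inequality to the event that the output contains $x$, and let $\zeta\to0$. With $\psi(s,x)=\max\{0,\mu(s)-L\|s-x\|\}$, we obtain
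$$
\sum_s\bar n(s)\,\psi(s,x)^2\ge2\sigma^2\ln\frac1{2.4\delta}. \tag{12}
$$

Let $\Pi_k$ be a packing that attains $P_k(\eta')$. Fix $s$ with $\mu(s)>0$, and put $q_k=\mu(s)/(2^k\eta')$. Suppose $x\in\Pi_k$ and $\psi(s,x)>0$. Then $L\|s-x\|<\mu(s)$, and so
$$
2^k\eta'\ge\mu(x)\ge\mu(s)-(1-\alpha)L\|s-x\|\ge\alpha\mu(s).
$$
Such points therefore exist only if $q_k\le1/\alpha$. By the volume bound, there are at most $(1+2q_k)^d$ of them, and each satisfies $\psi(s,x)\le\min\{\mu(s),\mu(x)\}$. Since $q_k$ halves with each increase of $k$,
$$
\sum_k\sum_{x\in\Pi_k}\frac{\psi(s,x)^2}{(2^k\eta')^2}
\le\sum_{k:\,q_k\le1}3^dq_k^2+\sum_{k:\,1<q_k\le1/\alpha}(3q_k)^d
\le4(3/\alpha)^d .
$$
If $\mu(s)\le0$, the left side is zero. Dividing (12) by $(2^k\eta')^2$ and summing over $k$ and $x\in\Pi_k$ yields
$$
2\sigma^2\,\mathcal W_{\eta'}\ln\frac1{2.4\delta}\le4(3/\alpha)^d\sum_s\bar n(s),
$$
which is (b). ∎
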